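# Biased and Optimal: The Exact Approximation Ratio of First-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization (BLO) through $r$ unrolled gradient steps is often run with first-order gradients (FO-BLO), which ignore the Jacobian of the inner loop. These gradients are biased, FO-BLO can miss every stationary point, and much work has gone into removing the bias. We ask how close each method comes to the *global* minimum, and find that the worst-case ranking is reversed. We allow smooth, possibly nonconvex inner losses and outer losses that are strongly convex in conditional expectation. In this setting we determine the exact approximation ratio obtained by back-propagating through $k$ of the $r$ steps. For an isotropic outer loss it equals $\sec^2((r+k)\beta)$, where $\beta$ is an explicit angle. FO-BLO ($k=0$) has the best ratio, and no algorithm can improve on it with a number of queries subexponential in the dimension. Every such algorithm that sees only the BLO loss of each task and its exact derivatives is limited to the ratio for $k=r$. Over a range of loop lengths, there are problems that FO-BLO solves globally with polynomially many queries while every exact-gradient method needs exponentially many.

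## 1 Introduction

Model-agnostic meta-learning [1] looks for an initialization from which $r$ steps of gradient descent (GD) perform well on a random task. Differentiating this objective requires a backward pass through the inner loop. FO-BLO skips that pass, and so runs in $O(r)$ time and stores $O(1)$ vectors.

Existing theory treats the skipped pass as a source of error. Fallah et al. [2] showed that it creates a floor on the attainable gradient norm. Likhosherstov et al. [3, 4] showed that this floor can be arbitrarily high for any $r$, and removed it with an unbiased estimator, UFO-BLO. Other methods reduce the bias at intermediate cost [5, 6, 7].

These analyses judge a method by gradient error or stationarity. The BLO objective is nonconvex even for convex tasks, so neither criterion says how good the learned initialization is. We compare methods by objective value and obtain matching upper and lower bounds. They are expressed through one explicit increasing sequence $\rho_1,\rho_2,\dots$, which is infinite from some index on.

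- Back-propagating through the last $k$ inner steps brings the excess loss within a factor $\rho_{r+k}$ of its global minimum (Theorem 1, Corollary 1). The factor does not depend on the dimension, the heterogeneity of the tasks or third derivatives.
- The factor $\rho_r$ of FO-BLO cannot be improved by any algorithm with subexponentially many queries, even given all derivatives of the inner and outer losses (Theorem 2).
- The factor $\rho_{r+k}$ cannot be improved by any such algorithm that sees only $k$-step gradients and the BLO loss (Theorem 2). Exact gradients are therefore limited to $\rho_{2r}$. The same limit applies to UFO-BLO with small outer steps (Theorem 3).

In the worst case, each step of back-propagation thus costs as much as one more step of the inner loop. For loop lengths between half the critical length and the critical length, the biased gradient is exponentially more useful than the exact one (Corollary 2).

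## 2 Preliminaries

### 2.1 Problem statement

We use the formulation of [3]. A random task $\mathcal T$ has an inner and an outer loss on $\mathbb R^p$. The inner loop is

$$\phi_0=\theta,\qquad \phi_{j+1}=\phi_j-\alpha\nabla\mathcal L^{in}(\phi_j,\mathcal T),\qquad U(\theta,\mathcal T)=\phi_r ,$$

where $\alpha>0$ and $r\ge1$. We call $\mathcal L^{out}(U(\theta,\mathcal T),\mathcal T)$ the *BLO loss* of the task. The objective $\mathcal M(\theta)$ is its expectation.

Let $\omega$ be the training part of the task, that is, a function of $\mathcal T$ that determines $\mathcal L^{in}$. Put
$$\ell_\omega(\phi)=\mathbb E[\mathcal L^{out}(\phi,\mathcal T)\mid\omega].$$
Throughout, expectations of losses are assumed finite and to commute with gradients.

**Assumption 1 (Inner loss).** $\mathcal L^{in}$ is $C^2$ and $\mu I\preceq\nabla^2\mathcal L^{in}\preceq LI$, where $\mu<L<1/\alpha$. The number $\mu$ may be negative.

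**Assumption 2 (Outer loss).** $\ell_\omega$ is $C^2$ with $I\preceq\nabla^2\ell_\omega\preceq\kappa I$, and
$$\mathbb E[\|\nabla\mathcal L^{out}(\phi,\mathcal T)\|^2\mid\omega]\le\nu\,(1+\ell_\omega(\phi)-\min\ell_\omega).$$

The lower bound $I$ is a normalization. The *excess loss* is
$$\mathcal E(\theta)=\mathcal M(\theta)-\mathbb E[\min\ell_\omega]\ge0 .$$
It compares GD from $\theta$ with the best possible map from training data to parameters. When $\mathcal L^{out}\ge0$, an approximation ratio for $\mathcal E$ implies the same ratio for $\mathcal M$.

### 2.2 Exact, truncated and first-order gradients

Let $B_j=I-\alpha\nabla^2\mathcal L^{in}(\phi_j,\mathcal T)$. For $0\le k\le r$ define
$$\mathcal G_k(\theta,\mathcal T)=B_{r-k}\cdots B_{r-1}\nabla\mathcal L^{out}(\phi_r,\mathcal T),\qquad F_k(\theta)=\mathbb E[\mathcal G_k(\theta,\mathcal T)].$$
Then $\mathcal G_0$ is the FO-BLO gradient and $\mathcal G_r$ is the exact gradient, so $F_r=\nabla\mathcal M$. Intermediate $k$ gives truncated back-propagation [5]. UFO-BLO [3] uses $\mathcal G_0+(\xi/q)(\mathcal G_r-\mathcal G_0)$ with an independent $\xi\sim\mathrm{Bernoulli}(q)$.

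For any of these estimators $\mathcal G$, the outer loop draws independent tasks and sets
$$\theta_i=\theta_{i-1}-\gamma_i\,\mathcal G(\theta_{i-1},\mathcal T_i).\tag{1}$$

### 2.3 Example: few-shot regression

Let $\omega$ be a training set and $\mathcal L^{in}$ any loss on it that satisfies Assumption 1. Let $\mathcal L^{out}$ be half the squared error of a linear predictor on one test example with input $x$. The curvature condition in Assumption 2 then reads $I\preceq\mathbb E[xx^\top\mid\omega]\preceq\kappa I$. All our hard instances have an outer loss of this form.

## 3 The first-order gradient as an approximate subgradient

One inner step can turn a displacement by an angle of at most
$$\beta=\arcsin\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)} .$$
Let $\vartheta_*=2\arctan\kappa^{-1/2}\le\pi/2$ and define
$$A(\vartheta)=\frac{1+\kappa\tan^2(\vartheta/2)}{1-\kappa\tan^2(\vartheta/2)}\quad(0\le\vartheta<\vartheta_*),\qquad A(\vartheta)=\infty\quad(\vartheta\ge\vartheta_*),\qquad \rho_n=A(n\beta)^2 .$$
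For $\kappa=1$ we have $A(\vartheta)=\sec\vartheta$ on $[0,\pi/2)$. All theorems are proved in Appendix A.

**Theorem 1 (Global guarantee).** *Let Assumptions 1 and 2 hold and let $\rho_{r+k}<\infty$. Put $c_0=\sqrt{(1-\alpha\mu)(1-\alpha L)}$ and $w=c_0^{\,r-k}\sqrt{\rho_{r+k}}$. Then for all $\theta,\theta'$,*
$$\mathcal E(\theta)\le\rho_{r+k}\,\mathcal E(\theta')+w\,\langle F_k(\theta),\theta-\theta'\rangle.\tag{2}$$
*In particular, every zero of $F_k$ has excess loss at most $\rho_{r+k}\inf\mathcal E$.*

The reason is easiest to see when $\kappa=1$. Moving $\theta$ by $h$ moves the adapted parameters within an angle $r\beta$ of $h$. At a rest point of FO-BLO the residual is, on average, orthogonal to $h$. The move can then remove at most a fraction $\sin^2(r\beta)$ of the squared residual.

At a stationary point of $\mathcal M$, the residual is instead orthogonal to the image of $h$ under the local Jacobian. That image may be tilted by $r\beta$ in the opposite direction, which doubles the angle.

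**Corollary 1 (Convergence rate).** *In the setting of Theorem 1, let $\nu_k=(1-\alpha\mu)^{2k}\nu$. Run (1) with $\mathcal G_k$ for $\tau$ iterations with step $\gamma=(\nu_k\tau)^{-1/2}$. If $\epsilon_\tau=\frac w2\sqrt{\nu_k/\tau}<1$, then for every $\theta'$,*
$$\frac1\tau\sum_{i=0}^{\tau-1}\mathbb E[\mathcal E(\theta_i)]\le\frac{\rho_{r+k}\,\mathcal E(\theta')+\epsilon_\tau(1+\|\theta_0-\theta'\|^2)}{1-\epsilon_\tau}.$$

*Proof.* Assumption 2 gives $\mathbb E\|\mathcal G_k(\theta,\mathcal T)\|^2\le\nu_k(1+\mathcal E(\theta))$. Write $e_i=\mathbb E[\mathcal E(\theta_i)]$. By (2),
$$\mathbb E\|\theta_{i+1}-\theta'\|^2\le\mathbb E\|\theta_i-\theta'\|^2-\frac{2\gamma}w\big(e_i-\rho_{r+k}\mathcal E(\theta')\big)+\gamma^2\nu_k(1+e_i).$$
Sum over $i<\tau$ and multiply by $w/(2\gamma\tau)$. ∎

## 4 Optimality results

An algorithm has access to a sequence of independent tasks. It may be randomized, use unlimited memory and revisit tasks. Each query names a task and a point of $\mathbb R^p$. We consider two oracles.

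- The **full oracle** returns the values and derivatives of all orders of $\mathcal L^{in}$ and $\mathcal L^{out}$ at that point.
- The **depth-$k$ oracle** returns the values and derivatives of all orders of the BLO loss and of $\mathcal G_k$ at that point.

The depth-$r$ oracle covers every optimizer that treats the BLO loss as a differentiable black box. Examples are SGD, Adam, variance reduction, Newton's method and zeroth-order search.

**Theorem 2 (Matching lower bounds).** *Fix $\alpha,\mu,L,\kappa,r$, an integer $0\le k\le r$ and a number $1\le C<\rho_{r+k}$. There are constants $c,\varepsilon>0$ such that the following holds for all large $p$.*

*Consider an algorithm that makes at most $e^{cp}$ queries to the depth-$k$ oracle or, if $k=0$, to the full oracle. There are a task distribution satisfying Assumptions 1 and 2 and a unit vector $\theta^*$ for which the output $\hat\theta$ satisfies*
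$$\mathcal E(\hat\theta)\ge C\,\mathcal E(\theta^*)+\varepsilon\qquad\text{with probability at least }1-e^{-cp}.$$

*The instance has $\nu=O(p)$, $\mathcal E(\theta^*)\le\mathcal E(0)=O(1)$, and smooth inner losses with $O(1)$-Lipschitz Hessians. If $(r+k)\beta>\vartheta_*$, it also has $\mathcal E(\theta^*)=0$.*

By Corollary 1, FO-BLO attains the ratio $\rho_r$, whenever it is finite, up to an additive error $\epsilon$ with $O(p/\epsilon^2)$ tasks on such instances. The case $k=0$ therefore says that **FO-BLO has the optimal approximation ratio among all algorithms of subexponential query complexity**. The case $k=r$ gives a separation.

**Corollary 2 (Exponential separation).** *Let $\vartheta_*/2<r\beta<\vartheta_*$. Consider problems satisfying Assumptions 1 and 2 with $\nu=O(p)$ and $\mathcal E(\theta^*)=0$ for some $\theta^*$ in the unit ball. Started at $0$, FO-BLO reaches expected excess loss $\epsilon$ with $O(p/\epsilon^2)$ tasks. An algorithm that uses only BLO losses and their exact derivatives needs $e^{\Omega(p)}$ queries to guarantee a sufficiently small constant excess loss.*

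UFO-BLO evaluates $\mathcal G_0$ as well as $\mathcal G_r$, so it is not a depth-$r$ algorithm. However, its mean update is the exact gradient, and it fails on the same instances.

**Theorem 3 (UFO-BLO).** *Fix $\alpha,\mu,L,\kappa,r$, a number $1\le C<\rho_{2r}$ and $\pi_0>0$. There are $c,\varepsilon>0$ such that, for all large $p$, some instance with the properties listed in Theorem 2 for $k=r$ satisfies the following.*

1. *The origin is a strict local minimizer of $\mathcal M$, and $\mathcal E(0)\ge C\,\mathcal E(\theta^*)+\varepsilon$.*
2. *Let $q\in(0,1]$, $\sum_i\gamma_i=\infty$ and $\sum_i\gamma_i^2\le cq/p$. From a uniformly random point of the unit ball, UFO-BLO converges to the origin with probability at least $1-\pi_0$.*

## 5 Comparison of methods for BLO

| Method | Worst-case ratio | Value for $\kappa=1$ | Finite exactly when |
|---|---|---|---|
| Exact BLO, UFO-BLO | $\rho_{2r}$ | $\sec^2(2r\beta)$ | $2r\beta<\vartheta_*$ |
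| $k$-step truncation | $\rho_{r+k}$ | $\sec^2((r+k)\beta)$ | $(r+k)\beta<\vartheta_*$ |
| **FO-BLO** | $\rho_r$ | $\sec^2(r\beta)$ | $r\beta<\vartheta_*$ |
| Best subexponential algorithm | $\rho_r$ | $\sec^2(r\beta)$ | $r\beta<\vartheta_*$ |

The gap persists at arbitrarily small step sizes. With $t=\tan(n\beta/2)$, a finite ratio satisfies $\rho_n-1=4\kappa t^2/(1-\kappa t^2)^2$, and hence
$$\rho_{2r}-1\ge4(\rho_r-1).$$

As an illustration, take the parameters of the synthetic experiment in [3]: $\alpha=0.1$, $r=10$ and curvatures in $[0.5,1.5]$, so that $\kappa=3$. For the class with these parameters, $\rho_r\approx2.71$ and $\rho_{2r}=\infty$.

This is consistent with the counterexample of [3]. There, the gradient norm at the FO-BLO limit is made large by moving the task minimizers apart, which also makes the optimal loss large.

Our results have three limitations.

- They are worst-case statements. When $\mathcal M$ is convex, exact gradients reach its minimum and FO-BLO generally does not. The methods can be combined, since any descent method started from the FO-BLO output keeps its guarantee.
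- Assumption 2 requires convexity of $\ell_\omega$, which stationarity guarantees do not need.
- The lower bounds are asymptotic in $p$. For the depth-$k$ oracle, the norm of $\nabla\mathcal L^{in}(0,\mathcal T)$ in our instance grows with the radius that the algorithm explores. It is $O(1)$ if that radius is $O(1)$. Theorem 1 does not depend on this norm.

## 6 Related work

**Bias of first-order methods.** The stationarity error of FO-BLO is analyzed in [2, 3, 4], and more accurate gradients are proposed in [3, 5, 6, 7]. Mishchenko et al. [8] show that one-step FO-BLO approaches a neighborhood of the minimizer of a different objective, an average of Moreau envelopes. Charles and Konečný [9] describe first-order methods exactly on quadratic tasks. They observe that, with equal inner and outer losses, the exact $r$-step gradient is a first-order gradient after $2r$ steps. Our ratios show a similar doubling for nonquadratic tasks.

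**Global guarantees in meta-learning.** Finn et al. [10] and Xu et al. [11] obtain global results for one inner step on strongly convex tasks. Their step-size conditions involve the Lipschitz constant of the Hessian. Wang et al. [12] bound the optimality gap of stationary points by a representation error. We know of no earlier tight approximation ratio for unrolled BLO, and no earlier oracle separation in favor of FO-BLO.

**Useful bias in other problems.** The closest idea comes from generalized linear models. Dropping the derivative of the link function avoids bad local minima [13, 14] and can give constant-factor guarantees [15]. FO-BLO does the same with the inner loop in the role of the link. Approximation factors for temporal-difference learning [16], their statistical optimality [17] and non-oblivious local search [18] are similar in spirit.

**Proof tools.** The dependence of $A$ on $\kappa$ is that of Wielandt's inequality for angles [19]. Hiding a random direction in high dimension is a standard method for oracle lower bounds [20, 21]. Our construction must also hide the direction from the test data and the BLO loss, while leaving it visible to $\mathcal G_0$ when $k\ge1$.

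## 7 Conclusion

For smooth inner losses and outer losses that are strongly convex in conditional expectation, we determined how well the unrolled BLO objective can be approximated with subexponentially many queries. Plain FO-BLO attains the optimal ratio, with constant memory and linear time per task. Replacing its gradient by the exact one secures stationarity, but it at least quadruples the worst-case relative gap and halves the range of loop lengths with a finite guarantee.

## References

[1] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[2] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS, 2020.

[3] V. Likhosherstov, X. Song, K. Choromanski, J. Davis, A. Weller. UFO-BLO: Unbiased first-order bilevel optimization. arXiv:2006.03631.

[4] V. Likhosherstov, X. Song, K. Choromanski, J. Davis, A. Weller. Debiasing a first-order heuristic for approximate bi-level optimization. ICML, 2021.

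[5] A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. AISTATS, 2019.

[6] E. M. Chayti, M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. arXiv:2409.03682.

[7] Y. Zhang, A. J. Mountain, B. Li, G. B. Giannakis. Binomial gradient-based meta-learning for enhanced meta-gradient estimation. arXiv:2604.13263.

[8] K. Mishchenko, S. Hanzely, P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

[9] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[10] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.

[11] R. Xu, L. Chen, A. Karbasi. Meta learning in the continuous time limit. arXiv:2006.10921.

[12] L. Wang, Q. Cai, Z. Yang, Z. Wang. On the global optimality of model-agnostic meta-learning. ICML, 2020.

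[13] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NeurIPS, 1995.

[14] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[15] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT, 2020.

[16] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.

[17] W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

[18] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Computing, 2014.

[19] R. Horn, C. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

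[21] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[22] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A: Proofs

### A.1 Theorem 1

We need a measure of discrepancy that accounts for both angle and length. For nonzero $u,v$, define $\mathsf d(u,v)\in[0,\pi]$ by the equivalent formulas
$$\tan\frac{\mathsf d(u,v)}2=\frac{\|u-v\|}{\|u+v\|},\qquad\cos\mathsf d(u,v)=\frac{2\langle u,v\rangle}{\|u\|^2+\|v\|^2}.$$
It is symmetric, and it is unchanged when both vectors are multiplied by the same nonzero scalar.

**Lemma 1.**

*(a) If $\mathsf d(u,v)+\mathsf d(v,v')<\pi/2$, then $\mathsf d(u,v')\le\mathsf d(u,v)+\mathsf d(v,v')$.*

*(b) Let $J$ be a product of $n$ symmetric matrices with spectra in $[1-\alpha L,1-\alpha\mu]$, where $n\beta<\pi/2$. Then $\mathsf d(Jh,c_0^nh)\le n\beta$ for all $h\ne0$.*

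*Proof.* (a) Let $b_1$ be the ordinary angle between $u$ and $v$, and $b_2$ the one between $v$ and $v'$. Both are less than $\pi/2$. In $\mathbb C=\mathbb R^2$, put
$$z_1=\frac{\|v\|}{\|u\|}e^{ib_1},\qquad z_2=\frac{\|v'\|}{\|v\|}e^{ib_2}.$$
By the cosine formula, $\mathsf d$ depends only on the ratio of the lengths and on the angle, and it increases with the angle. The angle between $u$ and $v'$ is at most $b_1+b_2<\pi$. Hence
$$\mathsf d(u,v)=\mathsf d(1,z_1),\qquad\mathsf d(v,v')=\mathsf d(1,z_2),\qquad\mathsf d(u,v')\le\mathsf d(1,z_1z_2).$$
With $\zeta_j=(z_j-1)/(z_j+1)$,
$$\left|\frac{z_1z_2-1}{z_1z_2+1}\right|=\left|\frac{\zeta_1+\zeta_2}{1+\zeta_1\zeta_2}\right|\le\frac{|\zeta_1|+|\zeta_2|}{1-|\zeta_1||\zeta_2|}.$$
The addition formula for the tangent gives the claim.

(b) For one factor $B$, the spectrum of $B/c_0$ lies in $[1/s,s]$, where $s^2=(1-\alpha\mu)/(1-\alpha L)$. Diagonalizing $B$ gives
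$$\|Bh-c_0h\|\le\frac{s-1}{s+1}\|Bh+c_0h\|.$$
Since $\sin\beta=\frac{s^2-1}{s^2+1}$, we have $\frac{s-1}{s+1}=\tan(\beta/2)$. Now use (a) and induction. ∎

**Lemma 2.** *Let $I\preceq\nabla^2\ell\preceq\kappa I$ and $\min\ell=0$. Let $\mathsf d(D,u)\le\vartheta$ with $0<\vartheta<\vartheta_*$, and put $A=A(\vartheta)$. Then for every $a$,*
$$A^2\ell(a+D)-\ell(a)-A\langle\nabla\ell(a),u\rangle\ge0.\tag{3}$$

*Proof.* Translate the minimizer to $0$ and write $\ell=\frac12\|\cdot\|^2+f$. Then $f$ is convex and $(\kappa-1)$-smooth, with minimum $f(0)=0$. The left side of (3) is linear in $\ell$, so we bound the two contributions separately.

Minimizing over $a$ shows that the quadratic part contributes
$$\frac12\Big[(A^2-1)\|a\|^2+2A\langle a,AD-u\rangle+A^2\|D\|^2\Big]\ge\frac{A^2\big(2A\langle D,u\rangle-\|D\|^2-\|u\|^2\big)}{2(A^2-1)}.$$
The right side equals
$$\frac{A^2}{4(A-1)}\left[\frac{A-1}{A+1}\|D+u\|^2-\|D-u\|^2\right].\tag{4}$$

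If $\kappa=1$, then $f=0$. Otherwise we use the standard inequality [22, Theorem 2.1.5]
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2(\kappa-1)}.$$
Put $g=\nabla f(a)$ and $g'=\nabla f(a+D)$. The contribution of $f$ is
$$A\big[f(a+D)-f(a)-\langle g,D\rangle\big]+A(A-1)f(a+D)+(A-1)f(a)+A\langle g,D-u\rangle .$$
Apply the standard inequality to the first three terms, with $x=0$ in the second and third. This gives the lower bound
$$\frac{A\|g'-g\|^2+A(A-1)\|g'\|^2+(A-1)\|g\|^2}{2(\kappa-1)}+A\langle g,D-u\rangle .$$
Minimizing over $g'$ and then over $g$, this is at least
$$\frac{A-1}{\kappa-1}\|g\|^2+A\langle g,D-u\rangle\ge-\frac{A^2(\kappa-1)}{4(A-1)}\|D-u\|^2.\tag{5}$$

Add (4) and (5), and use $\frac{A-1}{A+1}=\kappa\tan^2(\vartheta/2)$. The left side of (3) is at least
$$\frac{\kappa A^2}{4(A-1)}\Big[\tan^2(\vartheta/2)\,\|D+u\|^2-\|D-u\|^2\Big]\ge0.\qquad∎$$

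**Proof of Theorem 1.** The case $\theta'=\theta$ is trivial. Otherwise fix $\omega$, omit the task from the notation, and put
$$h=\theta'-\theta,\qquad D=U(\theta')-U(\theta),\qquad u=c_0^{\,r-k}B_{r-1}\cdots B_{r-k}\,h,$$
where the $B_j$ belong to the trajectory from $\theta$.

Each inner step multiplies the difference between the two trajectories by $I-\alpha H$, where $H$ is the average Hessian on the segment joining them. Lemma 1(b) therefore gives $\mathsf d(D,c_0^rh)\le r\beta$. It also gives $\mathsf d(u,c_0^rh)\le k\beta$. Since $(r+k)\beta<\vartheta_*\le\pi/2$, Lemma 1(a) yields $\mathsf d(D,u)\le(r+k)\beta$.

Apply Lemma 2 to $\ell_\omega-\min\ell_\omega$ at $a=U(\theta)$, and note that
$$\langle\nabla\ell_\omega(a),u\rangle=c_0^{\,r-k}\big\langle\mathbb E[\mathcal G_k(\theta,\mathcal T)\mid\omega],\,\theta'-\theta\big\rangle.$$
Taking the expectation over $\omega$ gives (2). ∎

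### A.2 Theorem 2

Put $m=(L+\mu)/2$ and $\lambda=1-\alpha m>0$, so that $\lambda\sin\beta=\alpha(L-\mu)/2$. Constants may depend on the fixed parameters of the theorem, but not on $p$.

We use the following concentration bound. If $\eta$ is uniform on the unit sphere of a $d$-dimensional subspace and $h$ is fixed, then
$$\mathbb P\big(|\langle\eta,h\rangle|>t\|h\|\big)\le2e^{-dt^2/2}.\tag{6}$$

The first lemma builds an inner loop that acts by one linear map on a hidden plane and by another at points nearly orthogonal to that plane.

**Lemma 3.** *Let $\Pi\subset\mathbb R^p$ be a two-dimensional subspace with orthogonal projector $P$. For $0\le j<r$, let $E_j,\bar E_j$ be symmetric matrices that commute with $P$, agree on $\Pi^\perp$, and have norm at most $\varrho<(L-\mu)/2$. Put*
$$J=(\lambda I-\alpha E_{r-1})\cdots(\lambda I-\alpha E_0),$$
*and define $\bar J$ in the same way from the $\bar E_j$.*

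*There are $\delta\in(0,1)$ and $L_3>0$, depending only on $\alpha,\mu,L,r,\varrho$, with the following property. Let*
$$N=\{h:\|Ph\|<\delta(1+\|h\|)\}.$$
*For each $R\ge1$ there is a quadratic $f_0$, independent of $\Pi,E_j,\bar E_j$, with GD iterates $z_0=0,z_1,\dots,z_r$. There is also a smooth inner loss $f$, satisfying Assumption 1 and having an $L_3$-Lipschitz Hessian, such that:*

*(a) $U(\theta)=z_r+\bar J\theta$ for every unit vector $\theta\in\Pi$.*

*(b) If $\theta\in N$ and $\|\theta\|<2R$, then $U(\theta)=z_r+J\theta$ and $B_j=\lambda I-\alpha E_j$.*

*(c) If all $E_j=0$, then $f=f_0$ near every $\phi$ such that $\phi-z_j\in N$ for all $j<r$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $K\ge1$ and $K_0\ge2K$, put
$$\psi_0(h)=\chi\Big(\frac{\log\|h\|}{K_0}\Big),\qquad\psi_1(h)=\chi\Big(\frac{\log\|h\|}K\Big)\,\chi\Big(\frac{-\log\|Ph\|}K\Big),$$
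extended by continuity. Both functions are smooth, and $\psi_1\le\psi_0$. Define
$$Q_j(h)=\tfrac12\psi_0(h)\langle h,E_jh\rangle+\tfrac12\psi_1(h)\langle h,(\bar E_j-E_j)h\rangle .$$

For $1\le i\le3$, the $i$-th derivatives of $\psi_0$ and $\psi_1$ are $O(K^{-1}\|h\|^{-i})$ and $O(K^{-1}\|Ph\|^{-i})$ respectively. The second quadratic form depends only on $Ph$. The product rule therefore gives
$$\nabla^2Q_j=(\psi_0-\psi_1)E_j+\psi_1\bar E_j+O(1/K),\qquad\nabla^3Q_j=O(e^{2K}).$$

Choose $\Gamma\ge1$ with $\Gamma^{-1}\le(1-\alpha L)^j\le(1-\alpha\mu)^j\le\Gamma$ for all $j\le r$. Fix $K$ so large that $\|\nabla^2Q_j\|\le(L-\mu)/2$ and $e^K>\Gamma$. Then choose $K_0\ge2K$ with $e^{K_0}>2\Gamma R$, and set
$$\delta=\frac{e^{-2K}}{\Gamma^2(1+e^{2K})}.$$

Let $f_0(\phi)=\frac m2\|\phi\|^2-\Lambda\langle e,\phi\rangle$ for a fixed unit vector $e$. Its iterates are $z_j=\alpha\Lambda(1+\lambda+\dots+\lambda^{j-1})e$. Take $\Lambda$ so large that the balls of radius $2e^{2K_0}$ around them are disjoint, and put
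$$f(\phi)=f_0(\phi)+\sum_{j<r}Q_j(\phi-z_j).$$
The summands have disjoint supports, so $f$ has the required derivative bounds.

Since $\nabla Q_j(0)=0$, GD on $f$ from $0$ also visits the points $z_j$. From a general $\theta$, the displacements $h_j=\phi_j-z_j$ satisfy $\Gamma^{-1}\|\theta\|\le\|h_j\|\le\Gamma\|\theta\|$. If $\|\theta\|<2R$, then $\psi_0=1$ near $h_j$ and
$$h_{j+1}=\lambda h_j-\alpha\nabla Q_j(h_j).$$

In case (a), induction shows that $h_j\in\Pi$ and $e^{-K}<\|h_j\|<e^K$. Thus $\psi_1=1$ near $h_j$, and $h_{j+1}=(\lambda I-\alpha\bar E_j)h_j$.

In case (b), suppose the first $j$ steps have used the matrices $\lambda I-\alpha E_i$. These commute with $P$, so
$$\|Ph_j\|\le\Gamma\|P\theta\|<\Gamma^2\delta(1+\|h_j\|).$$
Hence either $\|h_j\|>e^{2K}$ or $\|Ph_j\|<e^{-2K}$. In both cases $\psi_1=0$ near $h_j$, which continues the induction. The same argument shows that $\psi_1$ vanishes on the open set $N$, which proves (c). ∎

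We now construct the hard instance.

**The inner losses.** Choose $0<\beta'<\beta$ so that $\vartheta=(r+k)\beta'$ satisfies $\vartheta\le\vartheta_*$ and $A(\vartheta)^2>C$. If $(r+k)\beta>\vartheta_*$, choose $\vartheta=\vartheta_*$.

Split $\mathbb R^p$ into orthogonal subspaces $W_1,W_2$ of dimensions $\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$. For unit vectors $\theta^*\in W_1$ and $\omega\in W_2$, let $\Pi$ be their span. Identify $\Pi$ with $\mathbb R^2$ through the basis $(\theta^*,\omega)$. All planar objects below have fixed coordinates in this basis.

Let $v$ be a unit vector in the plane and $v'$ its rotation by $\pm\beta'$. Then $\|(\cos\beta')v'-v\|=\sin\beta'$, so some reflection $S$ satisfies
$$\lambda\big(I+(\sin\beta')S\big)v=\lambda(\cos\beta')v'.$$
The matrix on the left is $\lambda I-\alpha E$ with $\|E\|=\varrho:=\lambda\sin\beta'/\alpha<(L-\mu)/2$. Using such matrices, we make the following choices.

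- On $\Pi$, each factor of $\bar J$ turns the current image of $\theta^*$ by $+\beta'$.
- The first $r-k$ factors of $J$ are $\lambda I$.
- Each of the last $k$ factors of $J$ turns the current image of $\theta^*$ by $-\beta'$, and equals $\lambda(\cos\beta')I$ on $\Pi^\perp$. This is allowed because $1-\cos\beta'\le\sin\beta'$.
- On $\Pi^\perp$, we set $\bar E_j=E_j$.

Let the inner loss for $\omega$ be the function $f$ of Lemma 3, with a radius $R$ to be chosen later. The vectors $D=\bar J\theta^*$ and $u=J\theta^*$ make the angle $\vartheta$, and $J=\|u\|I$ on $\Pi^\perp$.

**The target.** Let the symmetric matrix $\Sigma$ have eigenvalue $1$ along the bisector of $u$ and $D$, and eigenvalue $\kappa$ in the perpendicular direction of $\Pi$. Put $\sigma^2=\langle u,\Sigma u\rangle$, and let $\Sigma=(\sigma^2/\|u\|^2)I$ on $\Pi^\perp$. Then $I\preceq\Sigma\preceq\kappa I$.

In the inner product $\langle\cdot,\cdot\rangle_\Sigma$, the angle $\Psi$ between $u$ and $D$ satisfies $\tan(\Psi/2)=\sqrt\kappa\tan(\vartheta/2)$. Hence $0<\Psi\le\pi/2$ and $\cos\Psi=1/A(\vartheta)$.

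Let $y\in\Pi$ be the unique vector with $\langle y,u\rangle_\Sigma=0$ and $\langle y-D,D\rangle_\Sigma=0$. Then $\|D\|_\Sigma=\|y\|_\Sigma\sin\Psi$, so
$$\|D-y\|_\Sigma^2=\|y\|_\Sigma^2\cos^2\Psi.\tag{7}$$
Write $J^{-1}y=v_1\theta^*+v_2\omega$. Here $v_2\ne0$, because $y$ is not parallel to $u$.

**The task distribution.** Given $\theta^*$, we first draw the data that the algorithm will see, and then choose $\omega$ to fit them. Draw independently

- $b\sim\mathcal N(0,\sigma^2I)$ in $W_1$,
- $s\sim\mathcal N(0,\|y\|_\Sigma^2)$,
- a uniformly random orthonormal pair $(\eta,\eta')$ in $W_2$.

Put
$$g=\frac{s-v_1\langle b,\theta^*\rangle}{v_2},\qquad n=\max(n_0,|g|),\qquad a=b+n\eta,\qquad\omega=\frac gn\,\eta+\sqrt{1-\frac{g^2}{n^2}}\;\eta' .$$
Here $n_0>0$ solves $\mathbb E(n_0^2-g^2)_+=(p_2-1)\sigma^2$. The variable $g$ is a centered Gaussian of constant variance, so $n_0=\Theta(\sqrt p)$ and $n_0$ does not depend on $\theta^*$.

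The task has training part $\omega$, test input $x=J^{-\top}a$, and outer loss
$$\mathcal L^{out}(\phi,\mathcal T)=\tfrac12\langle x,\phi-z_r-y\rangle^2=\tfrac12\big(\langle x,\phi-z_r\rangle-s\big)^2.\tag{8}$$
The two expressions agree because $\langle a,\omega\rangle=g$, and hence $\langle x,y\rangle=\langle a,J^{-1}y\rangle=s$.

**Lemma 4.** *This distribution satisfies Assumptions 1 and 2 with $\nu=O(p)$ and $\mathcal E=\mathcal M$. Moreover:*

*(a) $\mathcal M(0)=\frac12\|y\|_\Sigma^2$ and $\mathcal M(\theta^*)=\mathcal M(0)\cos^2\Psi$. There is a constant $R_1\ge1$, independent of $R$, such that $\mathcal M(\theta)\ge\mathcal M(0)$ whenever $\|\theta\|\ge R_1$.*

*(b) On the open set $N\cap\{\|\theta\|<2R\}$, the BLO loss is $\frac12(\langle a,\theta\rangle-s)^2$, and $\mathcal G_k$ is $\lambda^{k-r}$ times its gradient.*

*(c) Let $R'\le R$ be a constant and let $Z=\{\theta:\|\theta\|\le R',\ |\langle\theta,\theta^*\rangle|\le\delta/2\}$. Uniformly on $Z$, as $p\to\infty$,*
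$$\mathcal M(\theta)\ge\mathcal M(0)-o(1),\qquad\|\nabla\mathcal M(\theta)-\sigma^2\theta\|\le o(1)\|\theta\|.$$

*Proof.* Given $(b,s)$, the law of $(\eta,\omega)$ is invariant under orthogonal maps of $W_2$. So $\omega$ is uniform and independent of $(b,s)$. Given $(\omega,b,s)$,
$$a=b+g\,\omega+\sqrt{(n_0^2-g^2)_+}\;\eta'',\tag{9}$$
where $\eta''$ is uniform on the unit sphere of $W_2\cap\omega^\perp$.

We claim that $\mathbb E[aa^\top\mid\omega]=J^\top\Sigma J$. By (9) and the choice of $n_0$, both matrices equal $\sigma^2I$ on $\Pi^\perp$, and neither couples $\Pi$ with $\Pi^\perp$. On $\Pi$, evaluate both bilinear forms in the basis $(\theta^*,J^{-1}y)$. The first gives the covariance matrix of $(\langle b,\theta^*\rangle,s)$. The second gives the $\Sigma$-Gram matrix of $(u,y)$. Both equal $\mathrm{diag}(\sigma^2,\|y\|_\Sigma^2)$, which proves the claim.

It follows that $\mathbb E[xx^\top\mid\omega]=\Sigma$ and
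$$\ell_\omega(\phi)=\tfrac12\|\phi-z_r-y\|_\Sigma^2 .$$
By (9), $\mathbb E[\langle x,h\rangle^4\mid\omega]=O(\|h\|^4)$ for all $h$, and so $\mathbb E[\|x\|^4\mid\omega]=O(p^2)$. The Cauchy–Schwarz inequality gives $\mathbb E[\|\nabla\mathcal L^{out}\|^2\mid\omega]=O(p)\,\ell_\omega$.

The two values in (a) follow from $U(0)=z_r$, Lemma 3(a) and (7). The last claim of (a) follows from $\|U(\theta)-z_r\|\ge(1-\alpha L)^r\|\theta\|$. Part (b) follows from Lemma 3(b) and (8), since the first $r-k$ factors of $J$ are $\lambda I$.

For (c), the vector $\eta$ is uniform and independent of $(b,s,n)$, and $\mathbb E[n^2]=(p_2-1)\sigma^2+O(1)$. Hence $\mathbb E[sa]=0$ and $\mathbb E[aa^\top]=\sigma^2I+O(1/p)$ in operator norm. Therefore
$$\tfrac12\mathbb E\|J\theta-y\|_\Sigma^2=\tfrac12\mathbb E(\langle a,\theta\rangle-s)^2=\mathcal M(0)+\tfrac12\langle\theta,\mathbb E[aa^\top]\theta\rangle.\tag{10}$$

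At $\theta\in Z$, the functions $\ell_\omega(U(\theta))$ and $\frac12\|J\theta-y\|_\Sigma^2$ have the same value and gradient unless $\theta\notin N$. This exception requires $\|\theta\|\ge\delta$ and $|\langle\theta,\omega\rangle|\ge\delta/2$. By (6), it has probability $e^{-\Omega(p)}$. Both functions and their gradients are bounded by constants on $Z$, so (c) follows from (10). ∎

**Proof of Theorem 2.** Draw $\theta^*$ uniformly from the unit sphere of $W_1$. Suppose the algorithm makes at most $Q\le e^{cp}$ queries. After relabeling, it touches only the first $Q$ tasks.

We compare the real run with a *reference run*, which uses the same random seed. In the reference run, replace $a$ by $a^0=b+n_0\eta$ for each task and answer as follows.

- For the depth-$k$ oracle, use the formulas of Lemma 4(b) at every point. These answers do not depend on $R$. We can therefore choose $R\ge R_1$ so that all reference queries have norm at most $R$, except with probability $e^{-p}$.
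- For the full oracle, we have $k=0$, so $E_j=0$ and $J=\lambda^rI$. Take $R=R_1$. Answer with $f_0$ for the inner loss and with $\frac12(\lambda^{-r}\langle a^0,\phi-z_r\rangle-s)^2$ for the outer loss.

The reference run depends only on the seed and the triples $(b,s,\eta)$. Given these, $\theta^*$ is still uniform, and each $\eta'$ is uniform on the unit sphere of $W_2\cap\eta^\perp$.

To a depth-$k$ query at $\theta$, associate the vector $h=\theta$. To a full query at $\phi$, associate the $r$ vectors $h=\phi-z_j$ with $j<r$. Put $t=\delta/(3R_1)$ and consider the following requirements on the reference run.

1. Each of the $Q$ tasks has $|g|\le tn_0$.
2. Each associated vector has $|\langle h,\theta^*\rangle|\le t\|h\|$ and $|\langle h,\eta'\rangle|\le t\|h\|$, where $\eta'$ belongs to the queried task.
3. The output has $|\langle\hat\theta,\theta^*\rangle|\le t\|\hat\theta\|$.

There are $O(rQ)$ inequalities. By (6) and the Gaussian tail bound, each fails with probability $e^{-\Omega(p)}$. For small $c$ and large $p$, they all hold, together with the bound on the query norms for the depth-$k$ oracle, with probability at least $1-e^{-cp}$.

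On this event $a=a^0$ for every task, and every associated vector satisfies
$$\|Ph\|\le|\langle h,\theta^*\rangle|+\frac{|g|}{n_0}\|h\|+|\langle h,\eta'\rangle|\le3t\|h\|<\delta(1+\|h\|).$$
Thus $h\in N$. By Lemma 4(b), or by Lemma 3(c) and (8), each reference answer is the true answer. Induction over the queries shows that the two runs coincide.

On the same event, either $\|\hat\theta\|\ge R_1$, or $\hat\theta$ lies in the set $Z$ with $R'=R_1$. Lemma 4 gives $\mathcal M(\hat\theta)\ge\mathcal M(0)-o(1)$ in both cases. Put
$$\varepsilon=\tfrac12\mathcal M(0)\,(1-C\cos^2\Psi),$$
which is positive because $A(\vartheta)^2>C$. For large $p$ we obtain $\mathcal M(\hat\theta)\ge C\mathcal M(\theta^*)+\varepsilon$.

The probability bound holds on average over $\theta^*$, so it holds for some fixed $\theta^*$. Finally, if $(r+k)\beta>\vartheta_*$, then $\Psi=\pi/2$ and $\mathcal M(\theta^*)=0$. ∎

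### A.3 Theorem 3

Use the instance of Section A.2 with $k=r$, any fixed $\theta^*$, and a constant $R\ge R_1$ such that $R^{-2}\le\pi_0/3$.

Every $\theta$ with $\|\theta\|<\delta$ belongs to $N$ for all $\omega$. So $\mathcal M$ is given by (10) near the origin, and the origin is a strict local minimizer. Lemma 4(a) completes part 1.

For part 2, define
$$V(\theta)=\frac{\|\theta\|^2}{R^2}+\frac{4\langle\theta,\theta^*\rangle^2}{\delta^2}.$$
The set $\{V<1\}$ lies in $Z$ with $R'=R$. On this set and for large $p$, Lemma 4(c) gives $\langle\nabla V,\nabla\mathcal M\rangle\ge\sigma^2V$.

The UFO-BLO estimator has mean $\nabla\mathcal M$. On $Z$, its second moment is at most
$$2\,\mathbb E\|\mathcal G_0\|^2+\frac2q\,\mathbb E\|\mathcal G_r-\mathcal G_0\|^2=O(p/q).$$
Since $V$ is quadratic, there is a constant $C_1$ such that, whenever $V(\theta_{i-1})<1$,
$$\mathbb E[V(\theta_i)\mid\theta_0,\dots,\theta_{i-1}]\le(1-\sigma^2\gamma_i)V(\theta_{i-1})+C_1\frac pq\gamma_i^2.\tag{11}$$

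Let $T$ be the first index with $V(\theta_T)\ge1$. By (11),
$$V(\theta_{\min(i,T)})+C_1\frac pq\sum_{j>i}\gamma_j^2$$
is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P(T<\infty)\le\mathbb E[V(\theta_0)]+C_1c\le\frac1{R^2}+\frac4{\delta^2p}+C_1c,$$
which is at most $\pi_0$ for small $c$ and large $p$.

On the event $T=\infty$, supermartingale convergence shows that $V(\theta_i)$ converges almost surely. Summing (11) shows that $\sum_i\gamma_iV(\theta_{i-1})$ is almost surely finite on this event. Since $\sum_i\gamma_i=\infty$, the limit is zero, and hence $\theta_i\to0$. ∎
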